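\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\V}{\mathcal V}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries The Cost of Not Knowing the Kernel:\\ Oracle Complexity of Pair-Monotone Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
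\noindent Splitting methods based on pair monotonicity solve $0\in A(x)+B(x)$ for non-monotone $A$ and $B$, provided that the user supplies a kernel $v$ for which $(A,v)$ and $(B,v)$ are monotone. We determine what it costs not to know $v$. Suppose that the problem is posed in $\R^n$, that $(A,v)$ is strongly monotone, and that $v$ is only known to lie in a convex family of dimension $d$. Then $O(n+d)$ evaluations of $A$ and of warped resolvents of $B$ per digit of accuracy suffice. Conversely, under mild nondegeneracy conditions, for every $B$ and every family of linear or bounded-degree polynomial kernels, any randomized method needs $\Omega((n+d)/\log n)$ evaluations per digit at high precision, even if it sees all derivatives of $A$. In particular, not knowing the inner product in which an operator is monotone raises the complexity from linear to nearly quadratic in $n$. For deterministic methods this happens already at inverse polynomial accuracy.
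\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):} 47J25, 49J53, 68Q17, 90C60.

\section{Introduction}

We study the inclusion
\begin{equation}\label{main}
0\in A(x)+B(x),
\end{equation}
in which $A:\R^n\to\R^n$ is available through evaluations and $B:\R^n\rightrightarrows\R^n$ is a known operator, for instance a normal cone. Both operators may be non-monotone.

Adly, Cojocaru and Le \cite{ACL} proposed to compare such an operator with an auxiliary mapping $v$, which we call a \emph{kernel}, in place of the identity. Proximal methods based on this \emph{pair monotonicity} were developed in \cite{LDT,LMT1}. Le, Mazgouri and Th\'era \cite{LMT2} then showed that the forward--backward method and Tseng's method \cite{Tseng} extend to \eqref{main} when $A$ and $B$ have a common kernel. All of these methods take $v$ as an input. Some constructions of kernels are discussed in \cite{LMT1}. In general, however, being a kernel of $A$ is a global property, and no finite number of evaluations can confirm it. One would therefore like to know whether the mere \emph{existence} of a common kernel makes \eqref{main} tractable, and how much is lost by not knowing it.

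We answer both questions. Let $\V$ be a convex family of kernels of $B$, of dimension $d$, and suppose that $(A,v)$ is strongly monotone for some unknown $v\in\V$. Let $\mathcal C(Q)$ be the least number of evaluations of $A$ with which a randomized method can solve \eqref{main}, where $Q$ bounds both the size of $A$ and the reciprocal of the accuracy (Definition~\ref{def}). If the members of $\V$ are polynomial of degree at most $D$ on the unit ball, our main result (Theorem~\ref{thm:main}) states that
\begin{equation}\label{law}
\frac{(n+d)\log Q}{14(D+1)^3\log(n+1)}\ \le\ \mathcal C(Q)\ \le\ 50\,(n+d)\log Q
\end{equation}
for all large $Q$. The lower bound holds for each admissible pair $(B,\V)$ separately. Thus, up to a logarithm, the complexity depends on the family only through its dimension. The shape of the family does not matter, nor does its closeness to the identity.

Taking for $\V$ all normalized linear kernels of $B$ gives the complexity of the whole class of problems with a common linear kernel. For a variational inequality over a convex set whose lineality space has dimension $\ell$, it is of order $n(\ell+1)\log Q$, up to the logarithm. So complementarity problems can be solved without the kernel in $O(n\log Q)$ evaluations, whereas equations need nearly $n^2\log Q$. For deterministic methods we prove the latter bound for every $Q\ge(4n)^{24}$, with symmetric positive definite kernels (Theorem~\ref{thm:det}).

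The upper bounds come from two splitting schemes that perform each step with a trial kernel and use the outcome to cut the set of pairs $(v,v(x^*))$ still in play. \textbf{Algorithm 1} treats strongly monotone pairs. \textbf{Algorithm 2} is of Tseng type and treats merely monotone pairs. Neither needs to identify a kernel of $A$.

With a known kernel, bounds of order $n\log Q$ are classical \cite{NY,NOR}; see \cite{SFJ} for a recent ellipsoid method using resolvents. The idea of cutting in a space of mappings comes from the ``ellipsoid against hope'' \cite{PR}. Zhang et al.\ \cite{EVI} used it to solve expected variational inequalities in polynomial time, and a polynomial-time algorithm for contractions in an unknown Mahalanobis norm appears in \cite{ADF}. Our upper bounds adapt this idea to warped resolvents and to indefinite or nonlinear kernels. The main contribution is the lower bound. It shows that the larger dimension of this lifting cannot be avoided, and it applies to the problem of \cite{EVI} as well. Near-quadratic lower bounds were recently proved for two other oracles, function values \cite{Kerger} and membership \cite{Vempala}. Here the oracle returns the whole vector $A(x)$ with all its derivatives, and the bound is multiplied by the number of digits. We borrow from the memory lower bounds of \cite{MSSV,BZJ} the device of hiding a chain of affine functions behind a maximum-norm barrier, so that progress requires robustly independent queries.

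Section~\ref{sec2} collects the tools. Section~\ref{sec3} contains the algorithms and the lower bounds. Section~\ref{sec4} evaluates \eqref{law} in examples, and Section~\ref{sec5} lists what remains open.

\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm, $\ball$ for its closed unit ball, and $\log$ for the natural logarithm. Standard facts on monotone operators can be found in \cite{BC}.

\begin{definition}[\cite{ACL,LDT}]
Let $F:\R^n\rightrightarrows\R^n$, $v:\R^n\to\R^n$ and $\alpha>0$. The pair $(F,v)$ is \emph{$\alpha$-strongly monotone} if
\[
\ip{u-u'}{v(x)-v(x')}\ge\alpha\|x-x'\|^2\qquad\text{for all }(x,u),(x',u')\in\gra F .
\]
If this holds with $\alpha=0$, the pair is \emph{monotone} and $v$ is a \emph{kernel} of $F$.
\end{definition}

We call $v$ \emph{regular} if it is Lipschitz continuous and $\|v(x)-v(x')\|\ge\sigma\|x-x'\|$ for some $\sigma>0$, called a \emph{modulus} of $v$. A regular mapping of $\R^n$ is bijective, because its range is closed and, by invariance of domain, open. The next lemma shows that the existence of the warped resolvents \cite{BuC} does not depend on the regular kernel used.

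\begin{lemma}\label{lem:range}
Let $v$ be a regular kernel of $B$ and let $\gamma>0$. Then $\ran(v+\gamma B)=\R^n$ if and only if $\gra B$ is bi-Lipschitz homeomorphic to $\R^n$. In this case $(v+\gamma B)^{-1}$ is single-valued.
\end{lemma}

\begin{proof}
For $(x,b),(x',b')\in\gra B$, pair monotonicity gives
\[
\|v(x)+\gamma b-v(x')-\gamma b'\|^2\ge\sigma^2\|x-x'\|^2+\gamma^2\|b-b'\|^2 .
\]
Hence $(x,b)\mapsto v(x)+\gamma b$ is a bi-Lipschitz embedding of $\gra B$ in $\R^n$. This proves necessity and single-valuedness. Conversely, composing the embedding with a bi-Lipschitz parametrization of $\gra B$ gives a regular mapping, which is onto.
\end{proof}

Let $\Theta$ be a compact convex set of dimension $p\ge1$, and measure volume in its affine hull. For a compact convex $S\subset\Theta$ of positive volume, with centroid $c$, put
\[
\cen S=c+\tfrac1{p+1}(S-c).
\]
Gr\"unbaum's inequality \cite{Gru} says that a closed half-space containing $c$ contains at least a fraction $1/e$ of the volume of $S$. We use the following form of the center-of-gravity method.

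\begin{lemma}\label{lem:cut}
Let $\Theta_0=\Theta$. For $0\le k<T$, let $\theta_k\in\cen\Theta_k$, let $\varphi_k$ be a nonconstant affine function on $\Theta$ with $|\varphi_k|\le G$, and set
\begin{equation}\label{update}
\Theta_{k+1}=\{\theta\in\Theta_k:\varphi_k(\theta)\ge\varphi_k(\theta_k)\}.
\end{equation}
Then every $\Theta_k$ has positive volume, and for every $\theta\in\Theta$ there is $k<T$ such that
\[
\varphi_k(\theta)\le\varphi_k(\theta_k)+2Ge^{-T/(8p)} .
\]
\end{lemma}

\begin{proof}
The point $\theta_k$ is the centroid of a homothetic copy of $\Theta_k$, of ratio $p/(p+1)$, contained in $\Theta_k$. This copy has relative volume at least $1/e$. So each side of the cut has relative volume at least $e^{-2}>1/8$, and the volume of $\Theta_T$ is at most $(7/8)^T$ times that of $\Theta$.

Let $t=e^{-T/(8p)}$. Since $t^p>(7/8)^T$, some point $\theta'\in\theta+t(\Theta-\theta)$ is removed at some step $k$. Then $\varphi_k(\theta)\le\varphi_k(\theta')+2Gt<\varphi_k(\theta_k)+2Gt$.
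\end{proof}

The last lemma says that a fixed proportion of any space of polynomial vector fields can be read off from their normal components along a single affine subspace. For a splitting $\R^n=X\times Y$ of the coordinates into two groups, $\pi_X$ denotes the projection onto $X$.

\begin{lemma}\label{lem:flat}
Let $\mathcal W$ be a $p$-dimensional space of polynomial mappings $\R^n\to\R^n$ of degree at most $D$, and let $U\ne\varnothing$ be open. There are $x^0\in U$ and a splitting $\R^n=X\times Y$ such that the linear map sending $W\in\mathcal W$ to the polynomial
\[
Y\ni\eta\mapsto\pi_XW(x^0+(0,\eta))
\]
has rank at least $p/(e(D+1)^2)$.
\end{lemma}

\begin{proof}
Choose $x^0,\dots,x^D\in U$, any two of which differ in every coordinate. Let $L_t(W)$ be the list of the restrictions of the components $W_i$ to the hyperplanes $\{x:x_i=x_i^t\}$, $1\le i\le n$. A polynomial of degree at most $D$ that vanishes on $D+1$ parallel hyperplanes is zero. Hence $(L_0,\dots,L_D)$ is injective, and after relabeling $L_0$ has rank at least $p/(D+1)$.

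Let $c_{i,a}(W)$ be the coefficient of the monomial $(x-x^0)^a$ in $W_i$. The map $L_0$ records exactly the $c_{i,a}$ with $a_i=0$. So we can select at least $p/(D+1)$ of these functionals that are linearly independent on $\mathcal W$.

Assign each coordinate to $X$ independently with probability $1/(D+1)$. Say that a selected pair $(i,a)$ survives if $i$ is assigned to $X$ and the support of $a$ to $Y$. Since $a_i=0$, this has probability at least
\[
\frac1{D+1}\Bigl(1-\frac1{D+1}\Bigr)^D\ge\frac1{e(D+1)}.
\]
For some splitting, therefore, at least $p/(e(D+1)^2)$ pairs survive. The corresponding functionals are coefficients of the polynomial in the statement.
\end{proof}

\section{Main results}\label{sec3}

The first assumption concerns the known data, and the second concerns the unknown operator.

\medskip
\noindent\textbf{Assumption 1.} $\V$ is a nonempty compact convex subset, of dimension $d$, of a finite-dimensional space of mappings $\R^n\to\R^n$. Every $v\in\V$ is a $1$-Lipschitz kernel of $B$ with $v(0)=0$. The regular members are dense in $\V$, and $\ran(v+B)=\R^n$ for one of them.

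\medskip
\noindent\textbf{Assumption 2.} The pair $(A,v^*)$ is monotone for some $v^*\in\V$, and \eqref{main} has a solution $x^*\in\ball$.

\medskip
A convex set of matrices satisfies the density condition as soon as it contains one invertible matrix, because the determinant is a polynomial along segments. Put
\[
\Theta=\V\times\ball,\qquad p=n+d,\qquad\theta^*=(v^*,w^*),\quad w^*=v^*(x^*).
\]
For every $u\in(A+B)(y)$, pair monotonicity gives
\begin{equation}\label{valid}
\ip{u}{v^*(y)-w^*}\ge0 .
\end{equation}
This inequality is linear in $\theta^*$, whatever kernel was used to produce $(y,u)$. The first algorithm exploits this. Its resolvent step is well defined by Lemma~\ref{lem:range}.

\medskip
\noindent\textbf{Algorithm 1.} Let $\Theta_0=\Theta$. For $k=0,\dots,T-1$, choose $\theta_k=(v_k,w_k)\in\cen\Theta_k$ with $v_k$ regular, and compute
\[
y_k=(v_k+\gamma B)^{-1}(w_k),\qquad b_k=\frac{w_k-v_k(y_k)}\gamma,\qquad u_k=A(y_k)+b_k .
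\]
If $u_k=0$, return $y_k$. Otherwise apply \eqref{update} with
\[
\varphi_k(v,w)=\frac{\ip{u_k}{v(y_k)-w}}{(1+\|y_k\|)^2}.
\]
After $T$ steps, choose a probability vector $\lambda$ minimizing $\max_\Theta\sum_k\lambda_k\varphi_k$. Put $\omega_k=\lambda_k/(1+\|y_k\|)^2$ and return $\hat x=\sum_k\omega_ky_k/\sum_k\omega_k$.

\begin{theorem}\label{thm:up}
Let Assumptions 1 and 2 hold, let $(A,v^*)$ be $\alpha$-strongly monotone, and suppose that $\|A(x)\|\le M(1+\|x\|)$ for all $x$. If $0<\varepsilon\le1$,
\[
\gamma=\frac{\alpha\varepsilon^2}{8M^2}\qquad\text{and}\qquad T\ge16(n+d)\log\frac{24M}{\alpha\varepsilon^2},
\]
then Algorithm 1 returns a point within distance $\varepsilon$ of $x^*$.
\end{theorem}

\begin{proof}
We have $u_k\in(A+B)(y_k)$ and the solution is unique, so we may assume that no $u_k$ vanishes. Put $\delta=\gamma M^2/4=\alpha\varepsilon^2/32$. Since
\[
\ip{u_k}{v_k(y_k)-w_k}=-\gamma\ip{A(y_k)+b_k}{b_k}\le\frac\gamma4\|A(y_k)\|^2,
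\]
we get $\varphi_k(\theta_k)\le\delta$. On $\Theta$ we have $\|v(y_k)-w\|\le1+\|y_k\|$, so $|\varphi_k|\le G:=M+1/\gamma$.

Applying strong monotonicity to $x$ and $0$ and letting $\|x\|\to\infty$ shows that $\alpha\le M$. Hence $2G/\delta\le(24M/(\alpha\varepsilon^2))^2$, and Lemma~\ref{lem:cut} gives $\min_k\varphi_k\le2\delta$ on $\Theta$. By the minimax theorem, $\sum_k\lambda_k\varphi_k\le2\delta$ on $\Theta$. Evaluating at $\theta^*$ and using the strong monotonicity of $(A+B,v^*)$, we obtain
\[
\sum_k\omega_k\|y_k-x^*\|^2\le\frac{2\delta}\alpha=\frac{\varepsilon^2}{16}.
\]
Moreover,
\[
1=\sum_k\omega_k(1+\|y_k\|)^2\le\sum_k\omega_k\bigl(8+2\|y_k-x^*\|^2\bigr)\le8\sum_k\omega_k+\frac18 .
\]
Thus $\sum_k\omega_k\ge1/16$, and Jensen's inequality gives $\|\hat x-x^*\|\le\varepsilon$.
\end{proof}

When the pair is only monotone, a second evaluation of $A$, as in \cite{Tseng,LMT2}, produces a cut that strictly separates the trial point from $\theta^*$.

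\medskip
\noindent\textbf{Algorithm 2.} Let $\Theta_0=\Theta$. For $k\ge0$, choose $\theta_k=(v_k,w_k)\in\cen\Theta_k$ and compute
\[
\begin{cases}
x_k=v_k^{-1}(w_k),\qquad y_k=(v_k+\gamma B)^{-1}(w_k-\gamma A(x_k)),\\
s_k=(w_k-v_k(y_k))/\gamma,\qquad u_k=s_k+A(y_k)-A(x_k)\in(A+B)(y_k).
\end{cases}
\]
If $\|u_k\|\le\varepsilon$, return $y_k$. Otherwise apply \eqref{update} with
\[
\varphi_k(v,w)=\frac{\ip{u_k}{v(y_k)-w}}{\|u_k\|(1+\|y_k\|)}.
\]

\begin{theorem}\label{thm:tseng}
Let Assumptions 1 and 2 hold, let $A$ be $L$-Lipschitz continuous, and let $0<\varepsilon\le L$. Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item Every $v\in\V$ is regular with modulus $\sigma$.
\item $\V$ consists of matrices, $v^*$ is regular with modulus $\sigma_*$, and $\theta_k$ is chosen to maximize $|\det v_k|$ over $\cen\Theta_k$. In this case put $\sigma=(\sigma_*/(4p+4))^n$.
\end{enumerate}
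Then Algorithm 2 with $\gamma=\sigma/(2L)$ stops after at most $1+8(n+d)\log(28L/(\sigma^2\varepsilon))$ iterations.
\end{theorem}

\begin{proof}
Suppose that $v_k$ has modulus $\sigma$, which is at most $1$, and that $\|u_k\|>\varepsilon$. Then
\[
\|u_k-s_k\|\le L\|y_k-x_k\|\le\frac{L\gamma}\sigma\|s_k\|=\frac12\|s_k\| .
\]
So the angle between $u_k$ and $s_k$ is at most $\pi/6$, and $\gamma\|s_k\|\ge\sigma\varepsilon/(3L)$. Also $\sigma\|y_k\|\le\|v_k(y_k)\|\le1+\gamma\|s_k\|$. Therefore
\begin{equation}\label{deep}
\varphi_k(\theta_k)\le-\frac\sigma2\cdot\frac{\gamma\|s_k\|}{2+\gamma\|s_k\|}\le-\frac{\sigma^2\varepsilon}{14L}.
\end{equation}
On the other hand, $|\varphi_k|\le1$, and $\varphi_k(\theta^*)\ge0$ by \eqref{valid}. If $T$ such iterations occur, Lemma~\ref{lem:cut} gives $\sigma^2\varepsilon/(14L)\le2e^{-T/(8p)}$. This proves the theorem in case (a).

In case (b) we show by induction that $\theta^*\in\Theta_k$ and that $v_k$ has modulus $\sigma$. Suppose that $\theta^*\in\Theta_k$, and let $\bar v$ be the first component of the centroid of $\Theta_k$. The polynomial $h(t)=\det(\bar v+t(v^*-\bar v))$ has degree at most $n$. Chebyshev's extremal inequality gives
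\[
\sigma_*^n\le|h(1)|\le(4p+4)^n\max_{0\le t\le1/(p+1)}|h(t)|\le(4p+4)^n|\det v_k| .
\]
Since $\|v_k\|\le1$, the least singular value of $v_k$ is at least $|\det v_k|\ge\sigma$. If the algorithm does not stop, \eqref{valid} and \eqref{deep} give $\theta^*\in\Theta_{k+1}$.
\end{proof}

We turn to lower bounds. A \emph{method} knows $B$ and $\V$ and may perform unlimited computation. It chooses its queries anywhere in $\R^n$, and its output, as measurable functions of a random seed and of the earlier answers. In the lower bounds, a query at $q$ is answered by the germ of $A$ at $q$. The answer thus contains $A(q)$ and every derivative of $A$ that exists at $q$.

\begin{definition}\label{def}
Let $\mathcal A_Q$ be the class of Lipschitz continuous mappings $A$ that satisfy Assumption~2 with $(A,v^*)$ $1$-strongly monotone, and $\|A(x)\|\le Q(1+\|x\|)$ for all $x$. The Lipschitz constant is not restricted. The \emph{complexity} $\mathcal C(Q)$ is the least $T$ for which a method with $T$ queries returns, for every $A\in\mathcal A_Q$, a point within $1/Q$ of $x^*$ with probability at least $2/3$.
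\end{definition}

\noindent\textbf{Assumption 3.} $\V$ contains an invertible linear mapping $V_0$, and $\ball\cap\dom B$ has nonempty interior. On $\ball$, each $v\in\V$ agrees with a polynomial mapping of degree at most $D$, where $D\ge1$, and distinct members of $\V$ give distinct polynomials.

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 3, there is $Q_0=Q_0(B,\V)$ such that for all $Q\ge Q_0$,
\[
\frac{(n+d)\log Q}{14(D+1)^3\log(n+1)}\le\mathcal C(Q)\le50\,(n+d)\log Q .
\]
If the members of $\V$ are of class $C^\infty$, the lower bound holds already for the $C^\infty$ members of $\mathcal A_Q$.
\end{theorem}

The hard operators are built from polyhedral functions, so that each answer carries few bits. The following lemma makes them continuous without changing the answers.

\begin{lemma}\label{lem:smooth}
Let $v$ be a kernel of $B$ such that $v-\Id$ is $\frac12$-Lipschitz and $\ran(v+B)=\R^n$. Let $f=\max_{1\le i\le P}f_i$, where the pieces $f_i$ are affine with $\|\nabla f_i\|\le1$. Let $g(z)$ be the gradient of the first piece active at $z$, and let $K>0$. There are Lipschitz mappings $A_\tau$, $0<\tau\le1$, of class $C^\infty$ if $v$ is, with the following properties.
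\begin{enumerate}[(i)]
\item $(A_\tau,v)$ is $1$-strongly monotone and $\|A_\tau(x)\|\le K+2\|x\|$.
\item $A_\tau+B$ has a zero $x_\tau$, and for all $(x,b)\in\gra B$,
\[
f(v(x_\tau))\le f(v(x))+\|2x+b\|^2/K+4\tau .
\]
\item For each fixed $q$ and all sufficiently small $\tau$, we have $A_\tau(x)=Kg(v(q))+2x$ for $x$ near $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f^\tau$ be the convolution of $\max_i(f_i+\tau/i)$ with a smooth probability density supported in $\tau^2\ball$. It is convex, smooth and $1$-Lipschitz, its gradient is Lipschitz, and $|f^\tau-f|\le2\tau$. Put
\[
A_\tau(x)=K\nabla f^\tau(v(x))+2x .
\]
Since $2\ip{x-x'}{v(x)-v(x')}\ge\|x-x'\|^2$, (i) holds.

The operator $B\circ v^{-1}$ is maximally monotone by Minty's theorem, and $A_\tau\circ v^{-1}$ is continuous and strongly monotone. Their sum therefore has a zero $z_\tau=v(x_\tau)$. Let $(x,b)\in\gra B$, $z=v(x)$ and $t=\|x_\tau-x\|$. By convexity and the monotonicity of $(B,v)$,
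\begin{align*}
K\bigl(f^\tau(z_\tau)-f^\tau(z)\bigr)&\le K\ip{\nabla f^\tau(z_\tau)}{z_\tau-z}\le-\ip{2x_\tau+b}{z_\tau-z}\\
&\le-t^2+\tfrac32\|2x+b\|\,t\le\|2x+b\|^2 .
\end{align*}
This gives (ii).

For small $\tau$, after the constants $\tau/i$ are added, the first piece active at $v(q)$ exceeds all the others there by at least $\tau/P^2$. It then remains the largest on $v(q)+2\tau^2\ball$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:up} with $M=Q$, $\alpha=1$ and $\varepsilon=1/Q$.

For the lower bound, replace $(A,B,v)$ by $(V_0^\top A,V_0^\top B,V_0^{-1}v)$. This preserves the solutions, the pair inequalities and, by Lemma~\ref{lem:range}, the range condition. It changes the growth bound on $A$ and the Lipschitz bound on $\V$ by constant factors. This is harmless, since our operators will have growth constant $Q^{3/4}$. So we assume that $\Id\in\V$. In particular, $B$ is monotone.

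We will force the method to query many points of a very thin neighborhood of an unknown submanifold. These points determine many digits of the kernel, while each answer reveals only a few bits.

\smallskip
\emph{Step 1: the kernels.} The set $\V-\Id$ and the constant mappings span a space of dimension $p$, whose members are determined by their polynomial restrictions to $\ball$. Apply Lemma~\ref{lem:flat} with $U$ the interior of $\ball\cap\dom B$. We obtain $x^0$, a splitting $X\times Y$, an integer $\nu\ge p/(e(D+1)^2)$, and mappings $W^1,\dots,W^\nu$, each constant or in $\V-\Id$, such that
\begin{equation}\label{indep}
\text{the polynomials }\ \eta\mapsto\pi_XW^i(x^0+(0,\eta))\ \text{ are linearly independent.}
\end{equation}
For $\vartheta\in\R^\nu$ put
\[
W_\vartheta=\sum_i\vartheta_iW^i,\qquad v_\vartheta(x)=x-x^0+W_\vartheta(x).
\]
Fix $r\in(0,1)$ with $x^0+r\ball\subset U$. A monotone operator is locally bounded in the interior of its domain. So there is $\beta$ with $\|2x+b\|\le\beta$ whenever $x\in x^0+r\ball$ and $b\in B(x)$.

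We draw $\vartheta$ uniformly from $[0,\delta]^\nu$. The number $\delta\le1/\nu$ does not depend on $Q$ and is fixed in Step~4. We require that $W_\vartheta$ be $\frac12$-Lipschitz and that $\|W_\vartheta(x^0)\|\le r/4$. By convexity, $v_\vartheta$ differs from a member of $\V$ by a constant.

\smallskip
\emph{Step 2: the polyhedral function.} Let $m=\dim Y$ and $N=\binom{m+D}D$. Let $\Phi(\eta)\in\R^N$ be the vector of monomials of degree at most $D$ in $\eta\in Y$. Put $r_1=r/(8\sqrt n)$ and $I=\{\eta:\|\eta\|_\infty\le2r_1\}$. Given $r_j$ with $j<N$, choose $\sigma_j>0$ so that
\begin{equation}\label{small}
\operatorname{vol}\{\eta\in I:|\ip a{\Phi(\eta)}|\le2\sigma_j\}\le\frac{r_j^m}{6N}\qquad\text{for every unit }a\in\R^N .
\end{equation}
This is possible because the unit sphere is compact and a nonzero polynomial has a null zero set. Then choose $r_{j+1}\in(0,r_j/2]$ so that $\|\Phi(\eta)-\Phi(\eta')\|\le\sigma_j$ whenever $\eta,\eta'\in I$ and $\|\eta-\eta'\|_\infty\le2r_{j+1}$. These numbers depend on neither $\delta$ nor $Q$.

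Let $\eta_1=0$, and let $\eta_{j+1}-\eta_j$ be uniform in $[-r_j/2,r_j/2]^m$, independently of everything else. Then $\|\eta_i-\eta_j\|_\infty\le r_j$ for $i\ge j$. With $\rho=Q^{-1/2}$, define on $X\times Y$
\[
f(\xi,\eta)=\max\bigl\{\|\xi\|_\infty,\ \rho h_1(\eta),\dots,\rho h_N(\eta)\bigr\},\qquad h_j(\eta)=4^{-j}\bigl(\|\eta-\eta_j\|_\infty-r_j\bigr).
\]
This is a maximum of $P\le2n(N+1)$ affine pieces, which we list in a fixed order. Their gradients are not random. Consider the nested sets $R_1\supset\dots\supset R_N$ given by
\[
R_j=\{(\xi,\eta):\|\xi\|_\infty\le\rho,\ \|\eta-\eta_j\|_\infty\le2r_j\}.
\]
For large $Q$ they have three properties.
\begin{enumerate}[(P1)]
\item $f(0,\eta_N)=0$, and $f>4^{-N}r_N\rho$ outside $R_N$.
\item If $i>j$, then $\rho h_i<f$ outside $R_j$.
\item $v_\vartheta^{-1}(R_1)\subset x^0+r\ball$.
\end{enumerate}
Property (P1) is immediate. For (P2), let $t=\|\eta-\eta_j\|_\infty$, so that $h_i(\eta)\le4^{-j-1}(t+r_j)$. If $t>2r_j$, this is less than $h_j(\eta)$. If $t\le2r_j$, then $\rho h_i(\eta)<\rho<\|\xi\|_\infty$. For (P3), note that $R_1\subset\frac r4\ball$ and that $v_\vartheta^{-1}$ is $2$-Lipschitz.

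\smallskip
\emph{Step 3: the method must reach $R_N$.} Fix a method with $T=\mathcal C(Q)$ queries as in Definition~\ref{def}, and regard its output as a last query. For fixed $\vartheta$ and $(\eta_j)$, apply Lemma~\ref{lem:smooth} to $v_\vartheta$ and $f$ with $K=Q^{3/4}$. Use (ii) at the point $v_\vartheta^{-1}(0,\eta_N)$. It shows that every $x$ within $1/Q$ of $x_\tau$ satisfies
\[
f(v_\vartheta(x))\le\beta^2Q^{-3/4}+4\tau+\tfrac32Q^{-1}<4^{-N}r_N\rho
\]
for large $Q$ and small $\tau$. By (P1), $v_\vartheta(x)\in R_N$ for all such $x$. In particular $x_\tau\in\ball$ by (P3), and $A_\tau\in\mathcal A_Q$.

Consider the \emph{ideal run}, in which each query $q$ is answered by the germ of $x\mapsto Kg(v_\vartheta(q))+2x$. By (iii), for each seed this run coincides with the run on $A_\tau$ once $\tau$ is small. Letting $\tau\to0$ along a sequence, we conclude that with probability at least $2/3$ the ideal run has a query $q$ with $v_\vartheta(q)\in R_N$. From now on we consider only the ideal run. Probabilities refer to the seed, $\vartheta$ and $(\eta_j)$ together.

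\smallskip
\emph{Step 4: the queries determine $\vartheta$.} Let $q_j$ be the first query with $v_\vartheta(q_j)\in R_j$, if there is one, and write $v_\vartheta(q_j)=(\xi_j,\zeta_j)$. By (P2), the existence and the values of $q_1,\dots,q_j$ are determined by the seed, $\vartheta$ and $\eta_1,\dots,\eta_j$.

Condition on these data. If $j<N$ and $q_j$ exists, let $E_j$ be the span of $\Phi(\zeta_1),\dots,\Phi(\zeta_j)$. Applying \eqref{small} to a unit vector orthogonal to $E_j$ shows that $\operatorname{dist}(\Phi(\eta_{j+1}),E_j)\le2\sigma_j$ has conditional probability at most $1/(6N)$. We combine this with Step~3 and the choice of $r_{j+1}$. With probability at least $1/2$, all the $q_j$ exist and
\[
\operatorname{dist}(\Phi(\zeta_{j+1}),E_j)\ge\sigma_j\qquad(1\le j<N).
\]
On this event, the matrix with columns $\Phi(\zeta_1),\dots,\Phi(\zeta_N)$ has entries bounded by $1$ and determinant at least $\prod_j\sigma_j$ in absolute value. Its inverse is therefore bounded by a constant. Together with \eqref{indep}, this gives a nonrandom $c>0$, independent of $\delta$, $Q$ and the method, such that
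\[
\max_j\|\pi_XW_t(x^0+(0,\zeta_j))\|_\infty\ge2c\|t\|_\infty\qquad\text{for all }t\in\R^\nu .
\]
By (P3), the vector $q_j-x^0-(0,\zeta_j)=(\xi_j,0)-W_\vartheta(q_j)$ has norm $O(\rho+\delta)$. Also $W_t$ has Lipschitz constant $O(\|t\|_\infty)$. We now fix $\delta$ so small that, for large $Q$, the set $F=\{q_1,\dots,q_N\}$ satisfies
\begin{equation}\label{determ}
\max_{q\in F}\|\pi_XW_t(q)\|_\infty\ge c\|t\|_\infty\qquad\text{for all }t\in\R^\nu .
\end{equation}
Thus, with probability at least $1/2$, some set $F$ of queries satisfies both \eqref{determ} and
\begin{equation}\label{tube}
\|\pi_Xv_\vartheta(q)\|_\infty\le\rho\qquad\text{for all }q\in F .
\end{equation}

\smallskip
\emph{Step 5: counting.} Fix the seed. Each answer is specified by the index of one piece, so at most $P^T$ sequences of queries can occur. They give at most $2^{T+1}P^T$ candidates for $F$, and this list does not depend on $\vartheta$ or $(\eta_j)$.

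For a fixed $F$ satisfying \eqref{determ}, two parameters satisfying \eqref{tube} differ by at most $2\rho/c$ in the maximum norm. Hence \eqref{tube} has probability at most $(2\rho/(c\delta))^\nu$. The union bound gives
\[
\frac12\le2^{T+1}P^T\Bigl(\frac{2\rho}{c\delta}\Bigr)^\nu,
\qquad\text{that is,}\qquad T\log(2P)\ge\frac\nu2\log Q-O(1).
\]
Since $N\le(n+1)^D$, we have $2P\le(n+1)^{D+4}$, so $\log(2P)\le\frac52(D+1)\log(n+1)$. The theorem follows from $\nu\ge p/(e(D+1)^2)$ and $5e<14$.
\end{proof}

The threshold $Q_0$ obtained above is large. For deterministic methods, the nested cubes can be replaced by a resisting oracle in the manner of \cite{NY,BZJ}. This gives a bound valid at inverse polynomial accuracy.

\begin{theorem}\label{thm:det}
Let $B=0$, and let $\V$ be the set of symmetric matrices with $\frac13\Id\preceq V\preceq\Id$. Let $n\ge10$ and $Q\ge(4n)^{24}$. If a deterministic method with $T$ queries returns a point within $1/Q$ of $x^*$ for every $C^\infty$ mapping $A\in\mathcal A_Q$, then
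\[
T+1\ge\frac{n^2\log Q}{64\log(6n)} .
\]
\end{theorem}

\begin{proof}
Put $m=\lfloor n/2\rfloor$, $k=\lfloor(m-1)/2\rfloor\ge n/8$, and
\[
r=\frac1{8\sqrt n},\qquad\delta=\frac1{8n^2},\qquad\rho=Q^{-1/2},\qquad K=Q^{3/4}.
\]
Fix an $(n-m)\times m$ matrix $W$ with entries in $[0,\delta/(8n)]$, so that $\|W\|\le\delta/8$. For $q=(x,y)\in\R^{n-m}\times\R^m$ let
\[
v(q)=(\xi,\eta)=(x+Wy,\ y+W^\top x).
\]
Then $\frac23v\in\V$. Call $q$ \emph{inner} if $\|\xi\|_\infty\le\rho$ and $\|\eta\|_\infty\le2r$. An inner point satisfies $\|q\|\le1/2$ and $\|\eta-y\|\le\delta/8$. For $0\le j\le k$ and orthonormal $a_0,\dots,a_j\in\R^m$, define
\begin{gather*}
h_i(\eta)=\ip{a_i}\eta+(k+1-i)\delta,\\
F_j(\xi,\eta)=\max\bigl\{\|\xi\|_\infty,\ 3\sqrt n\,\rho(\|\eta\|_\infty-r),\ \rho h_0(\eta),\dots,\rho h_j(\eta)\bigr\}.
\end{gather*}
There are at most $3n$ affine pieces, listed in this order. We have $h_i(\eta)\le\sqrt n(\|\eta\|_\infty+r)$. This is less than $3\sqrt n(\|\eta\|_\infty-r)$ if $\|\eta\|_\infty>2r$, and less than $1$ otherwise. So if $q$ is not inner, no piece $\rho h_i$ is active at $v(q)$. In that case also $F_j(v(q))>3\rho/8$.

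\smallskip
\emph{The answers.} Again regard the output as query number $T+1$. Start with $j=0$, a fixed unit vector $a_0$, and no recorded query. When $q=(x,y)$ is queried, test whether $j<k$, $q$ is inner, and $y$ is at distance more than $\delta/4$ from $\operatorname{span}(y_1,\dots,y_j)$. If all three hold, increase $j$ by one and record $(x_j,y_j)=q$. Then choose, by a fixed rule, a unit vector $a_j$ orthogonal to $y_1,\dots,y_j,a_0,\dots,a_{j-1}$, which exists because $2k<m$. In either case, answer with the germ of $q'\mapsto\frac32(Kg+2q')$, where $g$ is the gradient of the first piece of $F_j$ active at $v(q)$.

Let $J$ be the final value of $j$, and let $f=F_J$. Suppose that an inner query is answered with a value $j<k$. Then $y$ is within $\delta/4$ of $\operatorname{span}(y_1,\dots,y_j)$. So $|\ip{a_i}\eta|\le3\delta/8$ for $j\le i\le J$, and hence
\begin{equation}\label{chain}
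h_j(\eta)>\delta/2\qquad\text{and}\qquad h_j(\eta)>h_i(\eta)\quad(j<i\le J).
\end{equation}
Thus no piece created after a query is active at that query. By Lemma~\ref{lem:smooth}(iii), the run just described is the run of the method on $\frac32A_\tau$ for all small $\tau$, where $A_\tau$ is built from $v$, $f$ and $K$.

\smallskip
\emph{There are $k$ recorded queries.} The vector $\bar\eta=-(k+1)\delta\sum_{i\le J}a_i$ has norm at most $r$. Hence $f(0,\bar\eta)=0$ and $\|v^{-1}(0,\bar\eta)\|\le1/4$. By Lemma~\ref{lem:smooth}(ii), for small $\tau$, every $q$ within $1/Q$ of the zero of $A_\tau$ satisfies
\[
f(v(q))\le\tfrac14Q^{-3/4}+4\tau+\tfrac32Q^{-1}<\rho\delta/2 ,
\]
and is therefore inner. In particular the zero lies in $\ball$, so $\frac32A_\tau\in\mathcal A_Q$. The output of the method is then inner and satisfies the last inequality. By \eqref{chain}, this forces $J=k$.

\smallskip
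\emph{Counting.} For each query, write down whether it was recorded and the index of the piece returned. This word determines, without reference to $W$, all the queries and all the vectors $a_j$. There are at most $(6n)^{T+1}$ words.

Fix a word that occurs. The Gram determinant of $y_1,\dots,y_k$ is at least $(\delta/4)^{2k}$. By the Cauchy--Binet formula, the matrix with these columns has a $k\times k$ minor of absolute value at least $(\delta/(4\sqrt n))^k$. Every $W$ producing the word satisfies $\|x_j+Wy_j\|_\infty\le\rho$ for $j\le k$.

Let the entries of $W$ be independent and uniform in $[0,\delta/(8n)]$. Conditioning on the entries outside the minor, we see that each row satisfies its $k$ constraints with probability at most
\[
\Bigl(2\rho\cdot\frac{4\sqrt n}\delta\cdot\frac{8n}\delta\Bigr)^k\le\bigl((4n)^6\rho\bigr)^k\le Q^{-k/4}.
\]
Every $W$ produces some word, so $1\le(6n)^{T+1}Q^{-k(n-m)/4}$. Since $k(n-m)\ge n^2/16$, the proof is complete.
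\end{proof}

\begin{remark}
(a) The kernels used in Theorem~\ref{thm:det} are, up to a scalar, within $1/(64n^2)$ of the identity. If the kernel were given, Theorem~\ref{thm:up} with $d=0$ would solve the same instances in $O(n\log Q)$ evaluations.

(b) Replacing $A$ by $x\mapsto Q^{-1}A(Qx)$ turns these instances into ones with $M=3$, $\alpha=1$ and target accuracy $\varepsilon=Q^{-2}$. So the bound $\Omega(n^2\log(1/\varepsilon)/\log n)$ for deterministic methods holds even when $M$ and $\alpha$ are absolute constants.
\end{remark}

\section{Examples}\label{sec4}

\begin{example}[Variational inequalities]
Suppose that one only knows that some common linear kernel exists. After normalization, it belongs to the compact convex set
\[
\V_B=\{V\in\R^{n\times n}:\|V\|\le1,\ (B,V)\text{ is monotone}\}.
\]
Suppose that $B$ has an invertible linear kernel satisfying the range condition, and that $\ball\cap\dom B$ has interior points. Then Theorem~\ref{thm:main} applies with $D=1$, and the complexity is governed by the single number $\dim\V_B$.

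Let $B=N_C$, where $C$ is closed and convex and $C\cap\ball$ has interior points. Let $E$ be the lineality space of $C$ and $\ell=\dim E$. We claim that
\[
\ell n\le\dim\V_B\le\ell n+n-\ell .
\]
All normals to $C$ lie in $E^\perp$, so every matrix with range in $E$ is a kernel. This gives the first inequality.

For the second, let $V$ be a kernel and $u\in N_C(x)$. Since $0\in N_C(y)$ for $y\in C$, we get $\ip{V^\top u}{x-y}\ge0$ for all $y\in C$. That is, $V^\top u\in N_C(x)$. If $N_C(x)$ is a ray, its generator is therefore an eigenvector of $V^\top$. These generators span $E^\perp$, because a closed convex set with interior points is the intersection of its tangent half-spaces \cite[Theorem 18.8]{Roc}. Fix a basis of $E^\perp$ among them. Then $V^\top$ is determined by $n-\ell$ eigenvalues and by its restriction to $E$, which proves the claim.

Consequently, for large $Q$,
\[
\frac{n(\ell+1)\log Q}{112\log(n+1)}\le\mathcal C(Q)\le50\,n(\ell+2)\log Q .
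\]
For compact sets, and for the orthant used in the first example of \cite{LMT2}, we have $\ell=0$ and the cost stays linear in $n$. Each free variable adds about $n$ evaluations per digit.
\end{example}

\begin{example}[Polynomial kernels]
Let $B=0$, and let $\Pi$ be the projection onto $\ball$. Let $\V$ consist of the mappings $\frac23(\Id+W\circ\Pi)$, where $W$ is polynomial of degree at most $D$, vanishes at $0$, and is $\frac12$-Lipschitz on $\ball$. All members are regular, and $n+d=n\binom{n+D}D$. For fixed $D$ and large $Q$, the complexity is therefore of order $n^{D+1}\log Q$, up to a factor $\log n$. Each further degree of nonlinearity in the kernel costs a factor $n$.
\end{example}

\begin{example}[Expected variational inequalities]
Given a compact convex set $\mathcal X$, the problem solved in polynomial time in \cite{EVI} asks for a probability measure $\mu$ on $\mathcal X$ such that
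\[
\int\ip{A(x)}{\phi(x)-x}\,d\mu(x)\ge-\varepsilon\qquad\text{for every affine }\phi:\mathcal X\to\mathcal X .
\]
Take $B$ and $\V$ as in Theorem~\ref{thm:det}, $\mathcal X=3\ball$ and $\varepsilon=Q^{-2}$. For $A\in\mathcal A_Q$, the mapping $\phi(x)=x-v^*(x-x^*)$ sends $\mathcal X$ into itself. Strong monotonicity then gives $\int\|x-x^*\|^2d\mu\le Q^{-2}$, so the mean of $\mu$ is within $1/Q$ of $x^*$.

Hence this problem also needs $\Omega(n^2\log Q/\log n)$ evaluations, for operators bounded by $4Q$ on $\mathcal X$. The bound holds for deterministic methods when $Q\ge(4n)^{24}$, and for randomized methods when $Q$ is large.
\end{example}

\section{Conclusion}\label{sec5}

A common kernel need not be known in order to be used. It is enough to know a finite-dimensional convex family that contains one. For linear and bounded-degree polynomial kernels, the price is the dimension of that family, and no method, of any order, can reduce it by more than a logarithmic factor.

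Three questions are left open. The first is whether the factor $\log n$ between the two bounds can be removed. The second is whether Theorem~\ref{thm:det} holds for randomized methods. The third concerns Theorem~\ref{thm:tseng}. Our hard operators have uncontrolled Lipschitz constants, so we have not shown that its dependence on $d$ is optimal when $L$ is polynomial in $1/\varepsilon$. Finally, we have counted evaluations only, and cheaper ways of updating the trial kernel would be needed in practice.

\end{document}
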